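# Restart of accelerated first order methods with polylogarithmic dependence on the quadratic functional growth parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a quadratic functional growth condition with parameter $\mu$, restarted accelerated methods reach accuracy $\epsilon$ in $O(\sqrt{L/\mu}\,\log(1/\epsilon))$ proximal gradient steps, where $L$ is the smoothness constant. A single poorly conditioned direction is enough to make this bound large. This paper presents a restart scheme that learns such directions. Suppose that the objective grows quadratically, with parameter $\lambda\ge\mu$, away from some affine subspace of dimension $k$. With $\ell$ of order $\log(L/\mu)$, the scheme needs

$$O\Big(\big(\sqrt{L/\lambda}+k\ell\big)\big(\log(1/\epsilon)+k^2\ell^6\big)\Big)$$

steps, and never more than a constant times the classical bound. It is not given $\mu$, $\lambda$, $k$, the subspace or the optimal value. The result extends a classical property of conjugate gradients to general composite convex problems. Its linear rate is optimal up to a constant when $k\ell\le\sqrt{L/\lambda}$. The price is that auxiliary convex programs are solved between steps.

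**Index terms:** Convex optimization, accelerated first order methods, restart schemes, linear convergence, space dilation.

## I. Introduction

Accelerated first order methods (AFOMs), such as FISTA [2], reduce the optimality gap of a convex problem at the rate $O(1/m^2)$ in $m$ steps. Restarting them gives linear convergence if the objective satisfies a quadratic functional growth (QFG) condition [3]. This condition holds for quadratic programs, for the Lasso, and for many problems of model predictive control. Its parameter $\mu$, however, is set by the worst direction and can be extremely small.

Restart schemes differ in what they must know and in the rate they guarantee. The fixed-rate scheme of [3] needs $\mu$, and the scheme of [4] corrects an initial estimate of it. Alamo, Krupa and Limon [1, Theorem 1] need no such information, and their bound is asymptotically about $3/2$ times that of the best fixed-rate scheme. Later work adapts to the smoothness constant [5], covers other growth conditions [6]–[8], or improves the numerical constant through a tuned momentum [9]. Under QFG, all these bounds contain the factor $\sqrt{L/\mu}$.

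This factor can be avoided for special problems. On a quadratic, each of a few small eigenvalues affects conjugate gradients only through its logarithm [10]. Beyond quadratics, the closest results that we know require one of the following:

- a sum of strongly convex functions acting on orthogonal subspaces [11];
- a known splitting of the variables [12];
- a small ambient dimension [13], [14];
- growth in a known non-Euclidean norm [15].

This article shows that growth away from an unknown low-dimensional subspace is enough. Our scheme retains the bound of [1] up to an absolute constant. When such a subspace exists, the dependence on $1/\mu$ becomes polylogarithmic at every accuracy. We assume no separability, strong convexity, second derivatives or uniqueness of the solution. Unlike [1], we work in the Euclidean norm and use the elementary step of the AFOM instead of treating the method as a black box.

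Several ingredients are borrowed. The inner routine is an accelerated level method in the style of [16]. It chooses its centers by cutting-plane rules, as do related methods in [13], [15]. The metric is updated by space dilation [17], and alternating first order phases with rank-one rescalings follows [18]. Displacements between restarts are reused for linear systems in [19]. Testing a restart length through successive decreases of the objective comes from [1]. The main new ingredient is a routine that uses linear perturbations of the objective to expose a weak direction in a logarithmic number of short runs.

Section II states the problem, and Section III collects the complexities used for comparison. Section IV presents the scheme and the main theorem. Section V gives an application and Section VI concludes. Most proofs are in the Appendix.

*Notation.* The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean. For a symmetric matrix $B\succeq I$ we write $|v|_B=(v^\top B^{-1}v)^{1/2}\le\|v\|$. The letter $C$ denotes a positive absolute constant, which may change between occurrences.

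## II. Problem statement

We consider a solvable problem

$$f^*=\min_{x\in\mathbb R^d}f(x),$$

where $f$ is proper, closed and convex. We write $\Delta(x)=f(x)-f^*$ and $V_f(\rho)=\{x:\Delta(x)\le\rho\}$. The minimizer closest to $x$ is $\bar x$. The initial point $z_0$ belongs to $V_f(\rho)$.

**Assumption 1.**

(i) There is $\mu_\rho>0$ such that $\Delta(x)\ge\frac{\mu_\rho}{2}\|x-\bar x\|^2$ on $V_f(\rho)$.

(ii) For a known $a_f>0$, the following operation, called a *step*, is available. Given a point $y$ and a *tilt* $q\in\mathbb R^d$, it returns $y^+\in\operatorname{dom}f$, the value $f(y^+)$ and a vector $g$. With $f_q=f-\langle q,\cdot\rangle$, they satisfy

$$f_q(w)\ge f_q(y^+)+\langle g,w-y\rangle+\frac{\|g\|^2}{a_f}\quad\forall w,\qquad \|y^+-y\|\le\frac{2\|g\|}{a_f}. \tag{1}$$

Part (i) is the QFG condition of [1]. Part (ii) describes a FISTA step. Indeed, let $f=h+\Psi$, where $h$ and $\Psi$ are convex and $\nabla h$ is $L$-Lipschitz. By [2, Lemma 2.3], (1) holds with

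$$y^+=\operatorname{prox}_{\Psi/L}\big(y-(\nabla h(y)-q)/L\big),\qquad g=L(y-y^+),\qquad a_f=2L .$$

We measure complexity by the number of steps.

**Assumption 2.** There are $\lambda>0$ and an affine subspace $\mathcal M$ of dimension $k\ge1$ such that

$$\Delta(x)\ge\frac{\lambda}{2}\operatorname{dist}(x,\mathcal M)^2,\qquad\forall x\in V_f(\rho).$$

All minimizers then lie in $\mathcal M$, so we may and do take $\lambda\ge\mu_\rho$. Every problem satisfying Assumption 1 satisfies Assumption 2 for some pair $(k,\lambda)$. Our bounds hold for all valid pairs simultaneously.

**Notation 1.** For an accuracy $\epsilon>0$, let

$$\bar n_\rho=\max\Big\{2,\sqrt{2a_f/\mu_\rho}\Big\},\qquad \bar n_\lambda=\max\Big\{1,\sqrt{2a_f/\lambda}\Big\},$$

$$\ell=\log_2\bar n_\rho,\qquad \nu=\bar n_\lambda+k\ell,\qquad \Lambda=\log_2\big(1+\Delta(z_0)/\epsilon\big).$$

These quantities do not change if $f$ and $\epsilon$ are divided by $a_f$. In the algorithms and proofs we therefore take $a_f=1$. Then, on $V_f(\rho)$,

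$$\|x-\bar x\|\le\bar n_\rho\sqrt{\Delta(x)},\qquad \operatorname{dist}(x,\mathcal M)\le\bar n_\lambda\sqrt{\Delta(x)}. \tag{2}$$

The underlying AFOM starts from $x_0=w_0=r$ and $\theta_0=0$. For $i\ge1$, let $\theta_i\ge1$ solve $\theta_i^2-\theta_i=\theta_{i-1}^2$. Take a step with $q=0$ at $y=x_{i-1}+(w_{i-1}-x_{i-1})/\theta_i$, and set $x_i=y^+$ and $w_i=w_{i-1}-2\theta_ig$. We denote by $\mathcal A(r,m)$ the best of $x_0,\dots,x_m$. The following estimates are standard.

**Property 1.** Let Assumption 1 hold, $r\in V_f(\rho)$, $m\ge1$ and $\gamma_m=\max\{2,4\bar n_\rho^2/m^2\}$. Then $x=\mathcal A(r,m)$ satisfies

$$\Delta(r)\le\gamma_m\,(f(r)-f(x)),\qquad \|x-r\|\le(2m+2)\,\bar n_\rho\sqrt{\Delta(r)}.$$

*Proof.* Fix $u\in\operatorname{dom}f$. Applying (1) at $x_{i-1}+(u-x_{i-1})/\theta_i$ shows that $\theta_i^2(f(x_i)-f(u))+\frac14\|w_i-u\|^2$ is non-increasing. Since $\theta_m\ge m/2$, we get $f(x_m)\le f(u)+\|r-u\|^2/m^2$. The choice $u=r+(2/\gamma_m)(\bar r-r)$ and (2) give the first claim.

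The choice $u=\bar r$ gives $\|w_i-\bar r\|\le\|r-\bar r\|$, so every step has $\|g\|\le\|r-\bar r\|$. By (1) and induction, $\|x_i-\bar r\|\le(2i+1)\|r-\bar r\|$. ∎

## III. Reference complexities

The scheme of [1, Theorem 1] stops when the decrease between two restarts is at most $\epsilon$. It does so within

$$\frac{e\lceil4\bar n_\rho\rceil}{2}\left\lceil5+\frac{\ln(1+\Delta(z_0)/\epsilon)}{\ln15}\right\rceil=O\big(\bar n_\rho(1+\Lambda)\big) \tag{3}$$

iterations. Conjugate gradients need only $O(\bar n_\lambda(\Lambda+k\ell))$ iterations on a positive definite quadratic with $k$ eigenvalues below $\lambda$ [10]. This is the behaviour we wish to reproduce.

Two classical lower bounds limit what is possible. They apply to methods whose iterates lie in $z_0$ plus the span of the observed gradients [20, §2.1].

First, $\lambda$-strongly convex functions satisfy Assumption 2. For $L\ge2\lambda$ and large dimension, they require $\Omega(\bar n_\lambda\Lambda)$ gradients in the worst case as $\epsilon\to0$.

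Second, take an integer $s\ge2$, $d=(k+1)s-1$, $z_0=0$ and

$$f(x)=\frac L8\Big(x_1^2+\sum_{i<d}(x_i-x_{i+1})^2+x_d^2-2x_1\Big).$$

The Hessian eigenvalues are $L\sin^2\frac{\pi i}{2d+2}\ge Li^2/(d+1)^2$. We can thus take $\bar n_\lambda=2s$ and $\bar n_\rho=2(d+1)$. After $j$ gradients the gap is at least $\frac L8\big(\frac1{j+1}-\frac1{d+1}\big)$, which is at least $\Delta(z_0)/d$ for $j\le(d-1)/2$. Hence $\Omega(k\bar n_\lambda)$ steps can be necessary even when $\Lambda$ and $\ell$ are $O(\log(k\bar n_\lambda))$.

## IV. Proposed restart scheme

The scheme has three layers. Algorithm 1 seeks a prescribed decrease inside an ellipsoid. Algorithm 2 stretches the ellipsoid until such a decrease is found. Algorithm 3 manages the restarts and retains the directions learned.

Algorithm 1 relies on the following rule for choosing centers.

**Property 2.** Let $B\succeq I$ and $\varrho,\delta>0$. Suppose that closed convex sets $W_0\supseteq W_1\supseteq\cdots$ are revealed one at a time, with $W_0\subseteq\{w:|w-r|_B\le\varrho\}$. There is a rule that selects a *center* $c_i$ in each non-empty $W_i$ and has the following guarantee. If $W_i\neq\emptyset$ and $\operatorname{dist}(c_j,W_{j+1})\ge\delta$ for all $j<i$, then

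$$i\le4\ln\det B+36\varrho^2/\delta^2. \tag{4}$$

A second rule, which uses only projections and rank-one matrix updates, guarantees

$$i\le6(1+\ln\det B)^2+10\varrho^2/\delta^2. \tag{5}$$

*Proof.* See Appendix A.

We use the first rule and return to the second in Remark 2.

---

**Algorithm 1: decrease inside an ellipsoid, $\mathcal T(r,q,t,n,B,K)$**

*Require:* $K$ closed and convex, $r\in K\cap\operatorname{dom}f$, $t>0$, an integer $n\ge1$, $B\succeq I$.

Write $\phi(w)=f(w)-f(r)-\langle q,w-r\rangle$. Centers are chosen with $\varrho=nt$ and $\delta=t\sqrt n$.

1. Set $x\gets r$ and $W\gets W_0=\{w\in K:|w-r|_B\le nt\}$. Let $c$ be the center of $W$.
2. Take a step with tilt $q$ at $y=x+(c-x)/n$. Store the affine function $\psi(w)=\phi(y^+)+\langle g,w-y\rangle+\|g\|^2$.
3. If $\psi(c)\le-2t^2+t\sqrt n\,\|g\|$, set $x\gets y^+$, and return $x$ if $\phi(x)\le-t^2$.
4. If the test on $\psi(c)$ fails, set $W\gets W\cap\{\psi\le-2t^2\}$. Return *null* if $W=\emptyset$; otherwise let $c$ be the next center.
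5. Go to line 2.

---

By (1), each stored $\psi$ is a minorant of $\phi$.

**Property 3.** Under Assumption 1(ii):

(i) Algorithm 1 takes at most $39n+4\ln\det B$ steps.

(ii) If it returns null, the maximum of the stored minorants, and hence $\phi$, exceeds $-2t^2$ throughout $W_0$.

(iii) If it returns $x$, then $\operatorname{dist}(x,K)\le2\sqrt n\,|\phi(x)|/t$.

*Proof.* See Appendix B.

Long axes of the ellipsoid therefore cost only their logarithm. To *dilate $B$ along $v\ne0$* means to replace it by

$$B^+=B+ss^\top,\qquad s=v/|v|_B. \tag{6}$$

Then $\det B^+=2\det B$ and $B\preceq B^+\preceq2B$.

Each stored $\psi$ yields the minorant $\psi+f(r)+\langle q,\cdot-r\rangle$ of $f$. In Algorithm 2, $\check f$ denotes the maximum of all such minorants produced during the current call. Initially $\check f\equiv-\infty$.

---

**Algorithm 2: probing for weak directions, $\mathcal P(r,t,n)$**

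1. Set $B\gets I$.
2. If $\{\check f\le f(r)-2t^2\}$ is empty, return $r$. Otherwise take the least $J\in\{1,2,4,\dots\}$ for which this set meets $K=\{w:\|w-r\|\le2^Jt\}$. Call the intersection $\mathcal L$.
3. Let $u$ minimize $|u-r|_B$ over $\mathcal L$, and let $D=|u-r|_B$. Set $q\gets\frac{4t}{nD}B^{-1}(u-r)$, or $q\gets0$ if $D=0$.
4. Call $\mathcal T(r,q,t,n,B,K)$. If it returns null, go to line 2.
5. Let $x$ be its output. If $f(x)\le f(r)-t^2/2$, return $x$. Otherwise dilate $B$ along $x-r$ and go to line 2.

---

The tilt $q$ pushes the iterates towards the region where low values of $f$ are still possible. If they follow it without lowering $f$, they reveal a direction of slow growth. If they do not follow it, the certified distance $D$ at least doubles. Since the distance to a minimizer is at most $\bar n_\rho\sqrt{\Delta(r)}$, only the logarithm of $\bar n_\rho$ enters the count.

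Suitable values of $n$ and $t$ are unknown, so we search over them with two routines.

- **$\mathcal Q(r,t,m)$** computes $\mathcal A(r,m)$. For each power of two $n\in[256,m]$, it also runs $\mathcal P(r,t,n)$, abandoning the run after $\lfloor m/\log_2m\rfloor$ steps. It returns the best output.
- **$\mathcal S(r,m)$** performs 18 rounds, each starting from the output of the previous one. A round from $r$ computes $\eta=f(r)-f(\mathcal A(r,m))$. If $\eta>0$, it also computes $\mathcal Q(r,2^j\sqrt{\eta/8},\lfloor m/j^2\rfloor)$ for the integers $1\le j\le\sqrt m$. It outputs the best of these points and $\mathcal A(r,m)$.

Neither routine increases $f$.

**Property 4.** There is an absolute constant $C_0\ge1$ for which the following holds. Let Assumptions 1 and 2 hold, $r\in V_f(\rho)$, $1\le m\le2\bar n_\rho$, and

$$\bar m=\min\{\bar n_\rho,\;C_0\,\nu k\ell^4\}.$$

(i) $\mathcal Q(r,t,m)$ takes at most $2m$ steps, and $\mathcal S(r,m)$ at most $90m$.

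(ii) If $t>0$ and $2t^2\le\Delta(r)\le24t^2$, then $w=\mathcal Q(r,t,m)$ satisfies $\|w-r\|\le\bar n_\rho^{\,C}t$. If also $m\ge\bar m$, then $f(w)\le f(r)-t^2/2$.

(iii) The point $z=\mathcal S(r,m)$ satisfies $\Delta(r)\le\gamma_m(f(r)-f(z))$. If $m\ge\bar m$, then $\Delta(z)\le\Delta(r)/3$.

*Proof.* See Appendix C.

Restarting $\mathcal S$ alone would learn the weak directions again at every restart. Algorithm 3 avoids this by keeping one metric $B_n$ for each *level* $n$. It uses these metrics for long runs of cheap restarts, and it uses $\mathcal S$ to check each run afterwards.

---

**Algorithm 3: restart scheme, $\mathcal A_*(z_0,\epsilon)$**

1. Set $z\gets z_0$ and $m\gets1$.
2. *(New stage.)* Set $x\gets z$, $z\gets\mathcal S(x,m)$, $t\gets\sqrt{f(x)-f(z)}$, $n\gets1$ and $B_1,B_2,B_4,\dots,B_m\gets I$.
3. If $t^2\le\epsilon$, return $z$. Otherwise begin a new *phase* with $x\gets z$, $\tau\gets t$ and no records.
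4. Repeat $m/n$ times: call $\mathcal T(x,0,\tau,n,B_n,\mathbb R^d)$. If it returns null, record $(x,\tau)$ and then halve $\tau$. Otherwise replace $x$ by its output.
5. Set $z^+\gets\mathcal S(x,m)$ and $t_+\gets\sqrt{f(x)-f(z^+)}$. Call a record $(x',\tau')$ *wrong* if $f(x')-f(z^+)\ge8\tau'^2$.
6. If no record is wrong, the phase *succeeds*: set $n\gets\max\{n/2,1\}$ and go to line 9.
7. Otherwise the phase *fails*. For the first wrong record, compute $w=\mathcal Q(x',2\tau',m)$. If $f(w)>f(x')-2\tau'^2$, go to line 10.
8. If $B_n$ has been dilated fewer than $n$ times in this stage, dilate it along $w-x'$. In either case, set $n\gets\min\{2n,m\}$.
9. If $f(z)-f(z^+)\le t^2/2$, set $(z,t)\gets(z^+,t_+)$ and go to line 3.
10. Set $z\gets z^+$ and $m\gets2m$, and go to line 2.

---

**Theorem 1.** Let Assumption 1 hold, $z_0\in V_f(\rho)$ and $\epsilon>0$. Algorithm 3 terminates. Its total number $N$ of steps satisfies the following bounds for every pair $(k,\lambda)$ for which Assumption 2 holds:

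(i) $N\le C\,\bar n_\rho\,(1+\Lambda)$;

(ii) $N\le C\,(\bar n_\lambda+k\ell)\,k\ell^4\,(\ell+\Lambda)$;

(iii) $N\le C\,(\bar n_\lambda+k\ell)\,(\Lambda+k^2\ell^6)$.

If the algorithm is run with exit tolerance zero, then for every $\epsilon>0$ it reaches $f(z)-f^*\le\epsilon$ within the same bounds.

*Proof.* See Appendix D.

**Remark 1.** The exit condition has the same meaning as in [1]. Let $x$ be the input of the last call to $\mathcal S$, whose first step is taken at $y=x$ with $q=0$. By (1), the gradient mapping at $x$ satisfies $\|g\|^2\le a_f\epsilon$ in the original units.

**Remark 2.** The first rule of Property 2 uses centroids of log-concave densities. With the second rule, all work between steps consists of linear algebra and convex programs with a quadratic objective, linear constraints and at most two quadratic constraints. Algorithm 1 then takes $C(n+(\ln\det B)^2)$ steps. If line 8 allows $\sqrt n$ dilations instead of $n$, the same proof gives Theorem 1 with $\bar n_\lambda+k^2\ell^2$ in place of $\bar n_\lambda+k\ell$.

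Claim (i) recovers the order of (3). Claim (iii) gives

$$\limsup_{\epsilon\to0}\frac{N}{\Lambda}\le C(\bar n_\lambda+k\log_2\bar n_\rho),$$

whereas the corresponding coefficient in (3) is proportional to $\bar n_\rho$. For fixed $k$ and $a_f/\lambda$, the dependence on $1/\mu_\rho$ thus drops from a square root to a logarithm.

When $k\ell\le\bar n_\lambda$, this rate matches the first lower bound of Section III up to a constant. In the same regime, claim (ii) matches the second lower bound up to logarithmic factors.

## V. Application to polyhedral constraints

Consider a class of problems highlighted in [1]:

$$f(x)=h(Ex)+c^\top x+\mathrm I_{\mathcal X}(x).$$

Here $\mathrm I_{\mathcal X}$ is the indicator function of a polyhedron, and $h$ is $\sigma$-strongly convex with $L_h$-Lipschitz gradient. The QFG condition holds with a parameter that depends on a Hoffman constant [3].

Let $e_1\le\dots\le e_d$ be the eigenvalues of $E^\top E$, and let $x^*$ be a minimizer. Strong convexity of $h$ and optimality of $x^*$ give

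$$\Delta(x)\ge\frac\sigma2\|E(x-x^*)\|^2.$$

If $e_{k+1}>0$, Assumption 2 therefore holds with $\lambda=\sigma e_{k+1}$. The subspace $\mathcal M$ is $x^*$ plus the span of the first $k$ eigenvectors. Theorem 1 yields

$$N\le C\left(\sqrt{\frac{L_h\,e_d}{\sigma\,e_{k+1}}}+k\ell\right)\big(\Lambda+k^2\ell^6\big).$$

The Hoffman constant and the $k$ smallest eigenvalues, which may be zero, affect this bound only through $\ell$.

## VI. Conclusions

We have presented a restart scheme whose complexity depends only polylogarithmically on the QFG parameter when poor growth is confined to a few directions. Neither these directions nor the growth parameters need to be known, and the classical guarantee is retained on every problem.

The result concerns the number of proximal gradient steps. The constants are large, the work between steps exceeds that of FISTA, and we make no claim about practical performance. Since $\mathcal M$ contains all minimizers, the improvement requires a solution set of low dimension. We leave open whether the factor $k^2\ell^6$ can be reduced to the $k\ell$ known for quadratics.

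## Appendix

### A. Proof of Property 2

Both rules maintain a point $b_i$ and take $c_i$ to be its projection onto $W_i$. Every $w\in W_i$ satisfies $\|w-b_i\|\ge\|w-c_i\|$. Hence $\operatorname{dist}(b_i,W_{i+1})\ge\delta$. Projecting $b_i$ onto a non-empty $W_{i+1}$ therefore gives a unit vector $v_i$ with

$$\langle v_i,w-b_i\rangle\le-\delta,\qquad\forall w\in W_{i+1}. \tag{7}$$

*First rule.* Rescale space so that $\delta=3$. Let $p_0$ be the density of $\mathcal N(r,B)$. Let $b_i$ be the centroid of $p_i$, and define

$$p_{i+1}=p_ie^{-\chi_i},\qquad\chi_i(w)=\max\{0,\langle v_i,w-b_i\rangle+1\},\qquad Z_i=\int p_i .$$

Each $p_i$ is log-concave. A half-space containing the centroid of a log-concave density carries at least a fraction $1/e$ of its mass [21, Lemma 5.12]. Since $\chi_i\ge1$ on such a half-space,

$$Z_{i+1}\le\big(1-e^{-1}(1-e^{-1})\big)Z_i\le e^{-1/4}Z_i .$$

For a lower bound we use the Gaussian comparison argument of [22]. Take $u\in W_i$ and $\xi\sim\mathcal N(0,I)$. By (7) and the inequality $\max\{0,a-2\}\le a^2/8$, we have $\mathbb E\,\chi_j(u+\xi)\le1/8$ for $j<i$. Jensen's inequality gives

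$$-\frac i4\ge\ln Z_i\ge-\mathrm{KL}\big(\mathcal N(u,I)\,\|\,\mathcal N(r,B)\big)-\frac i8 .$$

The divergence equals $\frac12(\operatorname{tr}B^{-1}-d+\ln\det B+|u-r|_B^2)$, which is at most $\frac12(\ln\det B+9\varrho^2/\delta^2)$. This proves (4).

*Second rule.* This is a damped ellipsoid method. We maintain

$$W_i\subseteq\{w:(w-b)^\top H(w-b)\le\theta\},$$

starting from $(b,H,\theta)=(r,B^{-1},\varrho^2)$. Let $\beta=1/(1+\ln\det B)$, $v=v_i$ and $\sigma^2=v^\top H^{-1}v$.

If $\sigma^2\le2$, replace $b$ by $b-\delta H^{-1}v/\sigma^2$ and $\theta$ by $\theta-\delta^2/2$. Expanding the square and using (7) shows that the inclusion persists.

If $\sigma^2>2$, note that $\zeta=\langle v,b-w\rangle/\sigma$ lies in $[0,\sqrt\theta]$ for $w\in W_{i+1}$. Add $\beta\zeta(\zeta-\sqrt\theta)\le0$ to the ellipsoid inequality and complete the square. The inclusion persists with

$$H^+=H+\frac{\beta vv^\top}{\sigma^2},\qquad b^+=b-\frac{\beta\sqrt\theta\,H^{-1}v}{2\sigma(1+\beta)},\qquad\theta^+=\Big(1+\frac{\beta^2}4\Big)\theta .$$

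After $j$ updates of this second kind, $H=B^{-1}+G$ with $G\succeq0$ and $\operatorname{tr}G\le\beta j/2$. Therefore

$$\frac{(1+\beta)^j}{\det B}=\det H\le\det(I+G)\le e^{\beta j/2}.$$

Since $\ln(1+\beta)\ge\beta\ln2$, we obtain $j\le6/\beta^2$. These updates multiply $\theta$ by at most $e^{3/2}<5$ in total. As $\theta\ge0$ whenever $W_i\neq\emptyset$, there are at most $10\varrho^2/\delta^2$ updates of the first kind. This proves (5). ∎

### B. Proof of Property 3

Before each step, $\psi(x)\le\phi(x)$ and $\phi(x)>-t^2$. If the test of line 3 holds, then

$$
\begin{aligned}
\phi(y^+)=\psi(y)-\|g\|^2&\le\phi(x)+\frac{\psi(c)-\phi(x)}n-\|g\|^2\\
&\le\phi(x)-\frac{t^2}n+\frac{t\|g\|}{\sqrt n}-\|g\|^2\\
&\le\phi(x)-\frac{t^2}{2n}-\frac{\|g\|^2}2 .
\end{aligned}\tag{8}
$$

Since $\phi(r)=0$, this happens at most $2n$ times.

If the test fails, every $w$ in the new set $W$ satisfies $\langle g,c-w\rangle>t\sqrt n\,\|g\|$. That set is thus empty or at distance at least $\delta$ from $c$. By (4), this happens at most $1+4\ln\det B+36n$ times, proving claim (i).

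Claim (ii) restates that $W$ has become empty.

For claim (iii), $c\in K$ implies $\operatorname{dist}(y,K)\le\operatorname{dist}(x,K)$. An update of $x$ therefore increases $\operatorname{dist}(x,K)$ by at most $2\|g\|$. By (8), it decreases $\phi(x)$ by at least $t\|g\|/\sqrt n$. Summing over the updates proves the claim. ∎

### C. Proof of Property 4

Let $\Pi$ be the projector onto the orthogonal complement of the direction space of $\mathcal M$. For all $x$ and $x'$,

$$\|\Pi(x-x')\|\le\operatorname{dist}(x,\mathcal M)+\operatorname{dist}(x',\mathcal M). \tag{9}$$

**Lemma 1.** Suppose that $p$ dilations (6) are applied, starting from $I$. If each has $\|\Pi s\|\le1/2$ and $\|s\|\le R$, where $R\ge2$, then $p\le11k\log_2R$.

*Proof.* Write the final matrix in blocks along and across $\mathcal M$. Its determinant is $2^p$. By Fischer's inequality, this is at most the product of the determinants of the two diagonal blocks. Bounding each through its trace gives

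$$2^p\le(1+pR^2/k)^k\,e^{p/4}\le(8R^2)^k\,e^{p/8}\,e^{p/4}.$$

Hence $p(\ln2-3/8)\le k\ln(8R^2)\le5k\ln R$. ∎

**Lemma 2.** Let $r\in V_f(\rho)$, $t>0$, $2t^2\le\Delta(r)\le24t^2$ and $256\le n\le2\bar n_\rho$. Consider $\mathcal P(r,t,n)$.

(i) Every point $x$ in line 5 satisfies $\|x-r\|\le\bar n_\rho^{\,C}t$.

(ii) If $n\ge256\bar n_\lambda$, the algorithm returns $x$ with $f(x)\le f(r)-t^2/2$ within $Ck\ell(n+k\ell)$ steps.

*Proof.* We have $\check f(\bar r)\le f^*\le f(r)-2t^2$ and $\|\bar r-r\|\le5\bar n_\rho t$. The algorithm therefore never returns in line 2, and $J\le2\log_2(5\bar n_\rho)$ throughout. The definition of $q$ and the optimality of $u$ give

$$\langle q,v\rangle\le\frac{4t}n|v|_B\quad\forall v,\qquad\langle q,w-r\rangle\ge\frac{4tD}n\quad\forall w\in\mathcal L. \tag{10}$$

In line 5 we thus have $|\phi(x)|\le24t^2+\frac{4t}n\|x-r\|$. Property 3(iii) yields

$$\|x-r\|\le2^Jt+48\sqrt n\,t+\frac8{\sqrt n}\|x-r\| .$$

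Since $8/\sqrt n\le1/2$, $2^J\le25\bar n_\rho^2$ and $\bar n_\rho\ge2$, claim (i) follows.

To prove claim (ii), we first count the dilations. At a dilation,

$$\langle q,x-r\rangle\ge f(x)-f(r)+t^2>t^2/2 .$$

Let $w$ be the point of the segment $[r,x]$ with $\langle q,w-r\rangle=t^2/2$. By (10), $|x-r|_B\ge|w-r|_B\ge nt/8$. Convexity gives $\phi(w)\le0$, so

$$\Delta(w)\le\Delta(r)+t^2/2\le\tfrac54\Delta(r).$$

The point $\bar r+\frac45(w-\bar r)$ has gap at most $\Delta(r)$, so (2) applies to it. As $\bar r\in\mathcal M$, we obtain $\operatorname{dist}(w,\mathcal M)\le\frac54\bar n_\lambda\sqrt{\Delta(r)}$.

The dilation vector is $s=(x-r)/|x-r|_B=(w-r)/|w-r|_B$. By (9) and claim (i),

$$\|\Pi s\|\le\frac8{nt}\cdot\frac94\,\bar n_\lambda\sqrt{24}\,t\le\frac12,\qquad\|s\|\le\bar n_\rho^{\,C}.$$

Lemma 1 bounds the number of dilations by $p\le Ck\ell$.

We next count the null calls. Let $\mathcal L^+\subseteq\mathcal L$ be the set obtained after such a call, with $K$ unchanged. We claim that

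$$|w-r|_B>nt+2D,\qquad\forall w\in\mathcal L^+. \tag{11}$$

With the updated $\check f$, put $\check\phi=\check f-f(r)-\langle q,\cdot-r\rangle$. This function is convex and $\check\phi(r)\le0$. By (10), every $w\in\mathcal L^+$ satisfies

$$\check\phi(w)\le-2t^2-\frac{4tD}n=-2t^2\,\frac{nt+2D}{nt}.$$

If (11) failed at $w$, the point $r+\frac{nt}{nt+2D}(w-r)$ would lie in $W_0$ and have $\check\phi\le-2t^2$. This contradicts Property 3(ii).

While $J$ is constant, $D+nt$ stays in $[nt,2^{J+1}nt]$. By (11), it at least doubles at each null call. At a dilation it is divided by at most $\sqrt2$, because $B^+\preceq2B$ and $\mathcal L$ only shrinks. A period of constant $J$ containing $p'$ dilations thus contains at most $J+2+p'/2$ null calls. Since $J$ is non-decreasing and runs through powers of two, there are at most $C(\ell+p)$ null calls in total.

The algorithm therefore returns in line 5 after at most $Ck\ell$ calls to $\mathcal T$. Each call takes at most $39n+4p\ln2$ steps. ∎

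*Proof of Property 4.* The runs of $\mathcal P$ inside $\mathcal Q$ take at most $m$ steps together. A round of $\mathcal S$ takes at most $m+2m\sum_jj^{-2}\le5m$ steps. This proves claim (i).

The distance bound in claim (ii) follows from Property 1 and Lemma 2(i). If $m\ge\bar n_\rho$, then $\gamma_m\le4$, and $\mathcal A$ alone decreases $f$ by at least $\Delta(r)/4\ge t^2/2$.

Otherwise, consider the power of two $n\in[256\bar n_\lambda,512\bar n_\lambda)$. Since $\log_2m\le2\ell$, Lemma 2(ii) shows that the run with this $n$ is performed and completed whenever

$$m\ge C\nu k\ell^2. \tag{12}$$

Claim (ii) follows for $C_0$ large enough.

The first part of claim (iii) follows from Property 1. For the second part, it suffices to show that each round reduces a positive gap by at least one sixteenth, because $(15/16)^{18}<1/3$. This is again immediate if $m\ge\bar n_\rho$.

Otherwise, note that $\Delta(r)/(4\bar n_\rho^2)\le\eta\le\Delta(r)$. Let $j\ge1$ be the first index for which $t^2=4^j\eta/8$ exceeds $\Delta(r)/8$. Then $j\le3\ell$ and $2t^2\le\Delta(r)<8t^2$. For $C_0$ large enough, $m\ge C_0\nu k\ell^4$ implies that the budget $\lfloor m/j^2\rfloor$ satisfies (12). That call to $\mathcal Q$ decreases $f$ by at least $t^2/2>\Delta(r)/16$. ∎

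### D. Proof of Theorem 1

The points $x$, $z$, $z^+$ and $w$ of Algorithm 3 have values at most $f(z_0)$, so they lie in $V_f(\rho)$. Call a phase *regular* if

$$f(z)-f(z^+)\le t^2/2\qquad\text{and}\qquad\Delta(z^+)\le2t_+^2 .$$

**Lemma 3.** Consider a regular phase at level $n$.

(i) If it fails, its first wrong record satisfies $8\tau'^2\le\Delta(x')\le96\tau'^2$.

(ii) If it succeeds and $t_+>0$, then $m\le132\,n\log_2(t^2/t_+^2)$.

*Proof.* As long as no earlier record is wrong, the current pair $(x,\tau)$ in line 4 satisfies

$$t_+^2\le f(x)-f(z^+)\le32\tau^2. \tag{13}$$

The lower bound holds because $f(x)$ does not increase. The upper bound holds initially by regularity, and it persists when $x$ is replaced. It also persists when $\tau$ is halved after a record that is not wrong.

Since $\Delta(z^+)\le2t_+^2$, (13) gives $\Delta(x)\le96\tau^2$. Together with the definition of a wrong record, this proves claim (i).

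In a successful phase, (13) holds throughout. Each non-null call lowers $f(x)$ by at least $\tau^2$, so any 33 consecutive calls include a null one. With $M=m/n$, we obtain $t_+^2\le32\cdot4^{-\lfloor M/33\rfloor}t^2$. Regularity also gives $t_+^2\le t^2/2$. Hence

$$\log_2(t^2/t_+^2)\ge\max\{1,\;2\lfloor M/33\rfloor-5\}\ge M/132 .\qquad∎$$

*Bound on $m$.* Suppose that a stage has $\bar m\le m<2\bar m$. Property 4(iii) gives $\Delta(z)\le t^2/2$ and $\Delta(z^+)\le t_+^2/2$ in every phase. All its phases are therefore regular and pass the test of line 9. By Lemma 3(i) and Property 4(ii), applied at scale $2\tau'$, line 7 never ends the stage. Consequently $m<2\bar m\le2\bar n_\rho$ at all times.

*Cost of a phase.* Line 8 ensures that $\det B_n\le2^n$. By Properties 3(i) and 4(i), each phase and each execution of line 2 takes at most $Cm$ steps.

*Number of phases.* Once $\Delta(z)\le\epsilon$, every newly computed value of $t^2$ is at most $\epsilon$. Hence at most one phase of the whole run starts with $\Delta(z)\le\epsilon$.

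Let $P_m$ be the number of phases of stage $m$ that start with $\Delta(z)>\epsilon$. Then

$$N\le C\sum_m m(1+P_m), \tag{14}$$

where $m$ runs through the powers of two below $2\bar m$. With exit tolerance zero, the same expression bounds the number of steps needed to reach $\Delta(z)\le\epsilon$. Indeed, by Property 4(iii), an exit can then occur only at a minimizer.

Fix a stage with $P=P_m\ge1$. Let $(z_j,t_j)$, $j\ge1$, be the values at the start of its $j$th phase. Phases $1,\dots,P-1$ do not end the stage, so

$$t_{j+1}^2\le f(z_j)-f(z_{j+1})\le t_j^2/2,\qquad j<P. \tag{15}$$

Let $\Delta_m$ be the gap on entering the stage, and set $\Lambda_m=\log_2(\Delta_m/\Delta(z_P))$. Set $\Lambda_m=0$ if $P_m=0$. Monotonicity gives $\sum_m\Lambda_m\le\Lambda$.

We have $t_1^2\le\Delta_m$, and $\Delta(z_P)\le\gamma_mt_P^2$ by Property 4(iii). Thus

$$P-1\le\log_2(t_1^2/t_P^2)\le\Lambda_m+\log_2\gamma_m . \tag{16}$$

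The same argument applied to any finite initial part of the stage shows that $P_m$ is finite. The algorithm therefore terminates.

*Claims (i) and (ii).* Insert (16) in (14). Claim (i) follows from $1+\log_2\gamma_m\le C\sqrt{\bar n_\rho/m}$ by summing a geometric series. Claim (ii) follows from $\log_2\gamma_m\le4\ell$ and $\bar m\le C_0\nu k\ell^4$.

*Claim (iii).* Let $Q=P-\lceil\log_2\gamma_m\rceil$. For $1\le j\le Q$, (15) gives

$$\Delta(z_j)\le\sum_{i=j}^{P-1}\frac{t_i^2}2+\gamma_mt_P^2\le2t_j^2 .$$

The phases with $j<Q$ are therefore regular. We call them *early*. They form an initial part of the stage and include all but at most $C\ell$ of the $P$ phases.

Consider an early failure at a level $n\ge40\bar n_\lambda$. It does not end the stage, so $f(w)\le f(x')-2\tau'^2$. The record came from a null call, so Property 3(ii) gives $|w-x'|_{B_n}>n\tau'$.

By Lemma 3(i), both $x'$ and $w$ have gap at most $96\tau'^2$. By (2), (9) and Property 4(ii), the vector $s=(w-x')/|w-x'|_{B_n}$ satisfies

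$$\|\Pi s\|\le\frac{2\sqrt{96}\,\bar n_\lambda}{n}\le\frac12,\qquad\|s\|\le\bar n_\rho^{\,C}.$$

By Lemma 1, $B_n$ undergoes at most $C_1k\ell$ early dilations, for an absolute constant $C_1$.

Let $n_*$ be the least power of two exceeding $\max\{40\bar n_\lambda,C_1k\ell\}$, so that $n_*\le C\nu$. At a level $n\ge n_*$, the limit in line 8 is not reached during the early phases. Every early failure at such a level therefore causes a dilation. There are at most $3\ell$ levels, so the number $F$ of early failures at levels $n\ge n_*$ satisfies $F\le Ck\ell^2$.

If $m\le n_*$, then (16) directly gives $mP\le n_*\Lambda_m+Cm\ell$.

Suppose now that $m>n_*$. Let $G$ be the number of early successes at levels $n\le n_*$. Lemma 3(ii), (15) and (16) give

$$mG\le132\,n_*(\Lambda_m+\log_2\gamma_m)\le132\,n_*\Lambda_m+Cm\ell .$$

The level starts at 1, so its moves between any two adjacent levels alternate, beginning with an upward move. Each early success above $n_*$ is thus matched with a distinct earlier failure at a level $n\ge n_*$. There are at most $F$ such successes.

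Likewise, apart from one per level, each early failure below $n_*$ is matched with a distinct later early success at a level $n\le n_*$. There are at most $G+3\ell$ such failures. Hence $P\le2G+2F+C\ell$.

In both cases,

$$mP_m\le C\nu\Lambda_m+Cmk\ell^2 .$$

Substituting in (14) gives

$$N\le C(\nu\Lambda+\bar mk\ell^2)\le C\nu(\Lambda+k^2\ell^6).\qquad∎$$
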